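# SAME PREDICTOR, SAMPLED LABELS: A SHARP THRESHOLD FOR THE LABEL COST OF LORA REFACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rescaling the factors of a low-rank adapter (LoRA) preserves its predictions, but can multiply the label cost of maximum-variance acquisition by a factor proportional to the pool size $N$. We determine when sampling labels in proportion to the $\beta$-th power of their variance removes this separation. In Gaussian linear tasks with frozen, unit-normalized features and ridge one, the threshold is exactly $\beta=1$. For fixed $\beta<1$, a refactorization of bounded condition number changes the cost of every risk target by at most a polylogarithmic factor, with high probability. For every $\beta\ge1$ and every rescaling $c>1$, there are rank-one tasks with a polynomial cost ratio. These tasks have a common paid history and targets that shrink with $N$. If one factor may relax both the budget and the target, its worst-case value is $\exp((\log N)^{1/2+o(1)})$ at $\beta=1$ and $N^{\Theta(\beta-1)}$ for $1<\beta\le2$.

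## 1 INTRODUCTION

The LoRA factors $(B,A)$ and $(cB,A/c)$ describe one update (Hu et al., 2022), but have different gradients. Anonymous (2026) shows that this matters for active learning. A selector that maximizes gradient-based posterior variance can need $\Omega(N)$ times as many labels after rescaling, even when $c$ is arbitrarily close to one. That construction reverses a near tie, and the maximizer then prefers the wrong family of inputs for many steps. Would the gap survive if the selector sampled?

Sampling seems an adequate defense. When labels are drawn in proportion to a fixed power $\beta$ of their variance, a small rescaling changes every conditional selection probability only slightly. The exponent $\beta=1$ is the default in power acquisition (Kirsch et al., 2023). It also defines randomly pivoted Cholesky, which repairs the corresponding failure of greedy pivoting (Chen et al., 2025).

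We show that the separation extends to every $\beta\ge1$ and that no polynomial separation exists for a fixed $\beta<1$. The lower bounds use feedback between purchases: uncertainty about one coefficient controls how quickly another is learned. The upper bounds show that a large disagreement between two runs requires an earlier disagreement in many more directions. Table 1 summarizes the results.

Table 1: **Worst-case effect of a fixed rescaling $c>1$, for fixed $\beta$,** in the model of Section 2. Upper bounds hold for every task, and lower bounds for arbitrarily large pools. All hold with probability at least $1-1/N$. The constant $\alpha>0$ is absolute.

| Exponent | Cost ratio at the same target | Factor needed when it also relaxes the target |
|---|---|---|
| $0<\beta<1$ | at most $(\log N)^{O(1)}$ | at most $(\log N)^{O(1)}$ |
| $\beta=1$ | at least $N^{\alpha(1-1/c)}$ | $\exp((\log N)^{1/2+o(1)})$ |
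| $1<\beta\le2$ | at least $N^{\alpha}$ | $N^{\Theta(\beta-1)}$ |
| $\beta>2$ | at least $N^{\alpha}$ | $N^{\Omega(1/\beta)}$ |

## 2 Refactorization and Sampled Selection

### 2.1 Gaussian tasks and their scores

We use the model of Anonymous (2026). A *task* has a pool of unit vectors $x_1,\dots,x_N$, with $N\ge3$, and a *history* of at most $N$ unit vectors labeled in advance. The label of $x$ is $\langle x,\theta\rangle$ plus independent standard Gaussian noise, where $\theta\sim\mathcal N(0,I)$. Let $M_0=I+\sum_{\rm history}xx^\top$. After purchasing the labels in $S$, the Bayes learner has precision, variances and risk

$$M_S=M_0+\sum_{i\in S}x_ix_i^\top,\qquad v_i(S)=x_i^\top M_S^{-1}x_i,\qquad R(S)=\frac1N\sum_i v_i(S).$$

Splitting the coordinates into left and right parts gives a *rank-one task*, by the embedding in that paper. Represent $x=(\ell,r)$ by the input $\ell e_R^\top+e_Lr^\top$, where $e_L,e_R$ are new unit directions. The teacher $(e_L+\theta_{\rm left})(e_R+\theta_{\rm right})^\top$ has response $\langle x,\theta\rangle$. At the checkpoint $(ce_L,e_R/c)$, the factor gradient is $(\ell/c,cr)$. Tags in an unused direction make copies of a vector distinct.

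In general, a refactorization of any number of blocks of any rank multiplies gradients by an invertible matrix $D$. Let $\kappa$ be its squared condition number, so that rescaling by $c>1$ has $\kappa\le c^4$. The *score* $u_i(S)$ is $v_i(S)$ computed after replacing every pool and history vector $x$ by $Dx/\|Dx\|$. Scores do not increase as $S$ grows, and

$$\frac1{3N}\le u_i(S)\le1,\qquad \kappa^{-1}v_i(S)\le u_i(S)\le\kappa v_i(S).\tag{1}$$

For the second claim, scale $D$ to have singular values in $[1,\sqrt\kappa]$ and put $a_j=\|Dx_j\|^{-2}\in[1/\kappa,1]$. Then $u_i=a_ix_i^\top[(D^\top D)^{-1}+\sum_ja_jx_jx_j^\top]^{-1}x_i$, summing over history and $S$. The bracket lies between $M_S/\kappa$ and $M_S$.

### 2.2 Power sampling and label cost

The *power rule* purchases $i\notin S$ with probability proportional to $u_i(S)^\beta$ and then updates the scores. The *balanced* run uses $D=I$, and the *raw* run uses the refactorization. Both are evaluated by the true risk $R$. Their costs $T_{\rm bal}(\tau)$ and $T_{\rm raw}(\tau)$ count all labels, including history, paid until $R\le\tau$.

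We implement the rule with exponential clocks, as in the next reaction method (Anderson, 2007). Draw independent unit exponentials $E_i$, and purchase $i$ when

$$\Lambda_i(t)=\int_0^t r_i(s)\,ds,\qquad r_i(s)=u_i(S_s)^\beta,$$

reaches $E_i$. Here $S_s$ is the set purchased by time $s$. Memorylessness gives the required law. The runs have *matched randomness* if they share the $E_i$.

## 3 How Sampling Retains the Cost Gap

Below, $\alpha>0$ and $C$ denote absolute constants.

### 3.1 A small bias can take many labels to repair

**Theorem 1 (polynomial cost at the same target).** Fix $\beta\ge1$ and a rescaling $c>1$. There are rank-one tasks with arbitrarily large $N$ and attainable targets $\tau$ such that, under any coupling of the runs, with probability at least $1-1/N$,

$$\frac{T_{\rm raw}(\tau)}{T_{\rm bal}(\tau)}\ge\begin{cases}N^{\alpha(1-1/c)},&\beta=1,\\ N^{\alpha},&\beta>1.\end{cases}$$

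By (1), each raw score is within a factor $c^4$ of the true variance after every purchase set. For $\beta>1$ the exponent does not depend on $c$, so this factor may tend to one along the sequence of tasks.

**Why raw does not catch up.** The pool contains inputs whose variance comes mainly from one coefficient, but whose labels collectively inform another. If the first has precision $m$, the precision of the second grows at a rate proportional to $m^{-\beta}$. When $m$ grows linearly, the second precision behaves like $\int^t s^{-\beta}ds$. A constant-factor deficit then takes polynomially longer to repair at $\beta=1$, and persists at $\beta>1$. Meanwhile, private inputs consume labels at a steady rate. Appendix A.2 gives the proof.

### 3.2 The gap persists at much looser targets

Theorem 1 could be sensitive to the exact target. The next construction tolerates an unbounded relaxation of it.

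**Theorem 2 (more labels for a worse predictor).** Fix $\beta\ge1$ and a rescaling $c>1$. There are rank-one tasks with arbitrarily large $N$ and attainable targets $\tau$ such that, under any coupling, with probability at least $1-1/N$,

$$T_{\rm raw}(\Gamma^{1/\beta}\tau)\ge\Gamma\,T_{\rm bal}(\tau),\qquad\Gamma=\begin{cases}\exp\big(\alpha\sqrt{\log c\,\log N}\big),&\beta=1,\\ N^{\alpha(\beta-1)/\beta},&\beta>1.\end{cases}$$

**Why the bias compounds.** Connect $L$ of these stages in series. A precision error by a factor $\rho$ becomes an error $\rho^\beta$ in the opposite direction at the next stage, and rescaling adds a constant factor. The final error is exponential in $L$ at $\beta=1$ and doubly exponential above it. Our construction uses a branching factor polynomial in $\rho$ to transmit an error $\rho$. At $\beta=1$, the pool therefore has size $e^{O(L^2)}$. Appendix A.3 gives the proof.

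## 4 Preserving the Purchase Order

### 4.1 Exponents below one

Below the threshold, refactorization can only delay a purchase by a limited factor.

**Theorem 3 (nested purchases).** Let $0<\beta<1$ and $\Gamma=(\kappa\log N)^{C/(1-\beta)^2}$. For every task and refactorization, the following holds under matched randomness with probability at least $1-1/N$. For every $k$, the first $k$ purchases of either run are among the first $\Gamma k$ purchases of the other. Consequently, for all attainable $\tau$,

$$\Gamma^{-1}T_{\rm bal}(\tau)\le T_{\rm raw}(\tau)\le\Gamma\,T_{\rm bal}(\tau).$$

The selector needs neither balanced factors nor knowledge of $D$. Since the conclusion concerns sets, it also covers every other objective that improves as labels are added.

### 4.2 The limit of amplification

**Theorem 4 (relaxed-target upper bound).** Let $\beta\ge1$ and

$$\Gamma=\exp\Big(C(\beta-1)\log N+C\sqrt{\log N\,\log(\kappa\log N)}\Big).$$

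For every task and refactorization, under matched randomness, with probability at least $1-1/N$, all attainable targets satisfy $T_{\rm raw}(\Gamma\tau)\le\Gamma\,T_{\rm bal}(\tau)$. The same holds with the runs exchanged.

For fixed $c$, the value of $\log\Gamma$ in Theorem 2 is thus optimal up to $O(\sqrt{\log\log N})$ at $\beta=1$. For $1<\beta\le2$, the logarithm of the common relaxation factor is determined up to an absolute constant.

**Why the threshold is one.** Suppose one run has $\rho$ times the other's precision on a subspace. It must have sampled the relevant inputs about $\rho$ times faster. At some earlier time, its variances on those inputs were therefore about $\rho^{1/\beta}$ times larger. For $\beta<1$, a large disagreement would require a still larger one, which is impossible at the maximum. For $\beta\ge1$, the earlier disagreement may be smaller, but it occupies many more dimensions, and only $N$ are available. Appendices A.4 and A.5 prove both theorems.

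## 5 Related Work

**Factorization and acquisition.** Anonymous (2026) proves $\Omega(\sqrt N)$ and $\Omega(N)$ separations for the maximum-variance rule and obtains exact invariance from a balanced Gram. We borrow its model, its rank-one embedding and its use of private inputs to consume labels. It also reports that squared-distance sampling changes purchases under refactorization, but gives no cost bound for a sampling rule.

**Sampling with inexact probabilities.** Powers of a score appear in batch acquisition (Kirsch et al., 2023) and noiseless pivoting (Chen et al., 2025; Steinerberger, 2024). Divan & Gilles (2026) show that spectral convergence bounds for random pivoting lose only a constant under approximate sampling. Likewise, $k$-means++ retains its approximation guarantee under multiplicative noise (Grunau et al., 2023). These results preserve a general guarantee. We compare the perturbed run with the unperturbed run on the same task, where the latter may greatly outperform such a guarantee.

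**Lewis weights.** The equation $M=\sum_i(x_i^\top M^{-1}x_i)^\beta x_ix_i^\top$ describes $\ell_p$ Lewis weights with $p=2\beta+2$. Cohen & Peng (2015) prove contraction and dimension-free stability for $p<4$, and a dimension-dependent bound for larger $p$. Their argument suggested our threshold and is the static counterpart of the contraction behind Theorem 3. Our results concern the whole random purchase sequence and its label cost.

## 6 Discussion

Balancing gives exact invariance when the factors are available. Sampling with $\beta<1$ gives approximate invariance from the raw Gram alone, provided $\kappa$ is moderate. Our bounds compare two runs of one rule and do not say which exponent has the lowest risk.

The constant $\alpha$ is small and unoptimized. The exact polynomial exponents and the $\sqrt{\log\log N}$ gap remain open. Our examples use polynomially many history labels, vanishing targets and pointwise accurate variances. The linear-gap example of Anonymous (2026) uses one history label, constant targets and a spectrally accurate covariance. We do not establish the sampling separations under those stronger restrictions, or for features that change during training.

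## 7 Conclusion

In this Gaussian model, polynomial label-cost separations between equivalent, boundedly rescaled LoRA factors occur under power sampling exactly when $\beta\ge1$. Small changes in each selection probability can accumulate through later variances. Any fixed exponent below one limits their effect to a polylogarithmic delay.

## A PROOFS

**Reading guide.** Appendix A.1 turns a system of integral equations into a pool, and A.2–A.3 apply it. The upper bounds in A.4–A.5 can be read independently. We use Ville's inequality: a nonnegative supermartingale started at $z$ ever reaches $b$ with probability at most $z/b$.

### A.1 Realizing a cascade by a pool

Fix $c>1$ and $\beta\ge1$, and put $g=c^{1+\beta}$. Consider a forest with leaves on level $0$, roots on level $L\ge1$ and edges between consecutive levels. Levels are alternately *fast* and *slow*. A fast level has gain interval $[g^{1/2},g^{3/2}]$, and a slow level has $[g^{-3/2},g^{-1/2}]$.

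A *cascade* assigns a function $m_j(t)\ge1$ to each vertex. At every nonleaf $j$,

$$m_j=1+\operatorname*{average}_{i\text{ child of }j}I_i,\qquad I_i(t)=\int_0^t\gamma_i(s)\,m_i(s)^{-\beta}ds,$$

where each measurable gain $\gamma_i$ takes values in the interval of $j$'s level. The leaves are either all *frozen*, with $m_j\equiv1$, or all *seeded*, with $m_j=1+\int_0^t\gamma_j^0m_j^{-\beta}$ and $\gamma^0_j$ in the interval of level $0$. The cascade is *balanced* if level $L$ is fast and *raw* otherwise.

**Lemma 1 (realization).** Let $\zeta>0$ be sufficiently small in terms of $c$, and $Q$ sufficiently large in terms of $\beta,c,\zeta$. Fix $L$, a leaf type, times $1\le t_b\le t_r\le Q^{2\beta}$, and numbers $\rho_1,\dots,\rho_L\ge1$ and $m_b,m_r\in[1,Q]$. Put $d_\ell=\lceil\rho_\ell^2/\zeta^3\rceil$. Suppose that:

1. $2\prod_\ell d_\ell\le Q$.
2. Every cascade on an initial subinterval of $[0,t_r]$ has all $m_j\le Q$. For each child $i$ of a level-$\ell$ vertex $j$, it has $m_i\le\rho_\ell m_j$ and $I_i\le\rho_\ell m_i$.
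3. Every root has $m_j(t_b)\ge m_b$ in a balanced cascade and $m_j(t_r)\le m_r$ in a raw cascade.

Then some rank-one task with $Q\le N\le Q^{44\beta}$ has an attainable target $\tau$ for which, under any coupling, with probability at least $1-1/N$,

$$T_{\rm raw}\Big(e^{-C\zeta}\frac{m_b}{c^2m_r}\,\tau\Big)\ge\frac{\zeta\,t_r}{C\,t_b\log Q}\;T_{\rm bal}(\tau).\tag{2}$$

*Proof.* Here $O(\cdot)$ hides absolute constants. Terms $o(1)$ vanish as $Q\to\infty$ with $\beta,c,\zeta$ fixed, uniformly in the other data.

**Construction.** Set

$$P=\lceil Q^\beta\rceil,\quad\epsilon=Q^{-3},\quad\eta=P^{-18},\quad h=P^{20},\quad w_\ell=\zeta/\rho_\ell,\quad\sigma_\ell=(-1)^{L-\ell+1},$$

with $d_0=w_0=1$. Take $P^7$ trees in which each vertex on level $\ell\ge1$ has $d_\ell$ children. Each tree has at most $Q$ vertices.

Give each vertex $j$ a new left unit direction $a_j$ and a new right unit direction $b_j$, and let $e_j=(ca_j+b_j)/\sqrt{1+c^2}$. Add a left direction $f_+$ and a right direction $f_-$. The history has $h$ copies of each of $f_\pm$. For $y$ in the span of the $e_j$, write $[y]_\sigma=y+\sqrt{1-\|y\|^2}f_\sigma$. The pool has the following classes.

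| Class | Vector | Number of copies |
|---|---|---|
| Link, for each child $i$ of a level-$\ell$ vertex $j$ | $[\sqrt\epsilon(e_i+\sqrt{w_\ell}\,e_j)]_{\sigma_\ell}$ | $\mu_\ell$ |
| Seed, for each seeded leaf $j$ | $[\sqrt\epsilon\,e_j]_{\sigma_0}$ | $\mu_0$ |
| Probe, for each root $j$ | $[\sqrt\eta\,e_j]_+$ | $\lceil m_bP^{34}/\zeta\rceil$ |

Here

$$\mu_\ell=\Big\lceil\frac{g^{-\sigma_\ell}P^3}{d_\ell w_\ell\,\epsilon^{1+\beta}}\Big\rceil\in[P^3,P^{10}],$$

since $1\le d_\ell w_\ell\le Q$. One further *private* class consists of $P^{23}$ new orthonormal left directions. These have score one until purchased and affect no other score. There are at most $2P^{18}$ seeds and links in total, and $2h\le N\le P^{43}\le Q^{44\beta}$.

The vectors $De_j=(a_j+cb_j)/\sqrt{1+c^2}$ are orthonormal, so we identify them with $e_j$. Also $Df_\sigma=c^{-\sigma}f_\sigma$. The normalized feature of $[y]_\sigma$ is thus $\omega y$ plus a multiple of $f_\sigma$ of length at most one. In the balanced run $\omega=1$, and in the raw run $\omega^2=(1+o(1))c^{2\sigma}$.

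**Purchase counts.** Rescale time so that each candidate has rate $P^{-3}u^\beta$. For a class of size $\mu$, let $n(t)$ count purchases and put $\bar n(t)=P^{-3}\int_0^t(\mu-n)u^\beta$, where $u$ is the score of an unpurchased member. Apply Ville's inequality to $\exp(\pm\zeta n-(e^{\pm\zeta}-1)\bar n)$. Outside probability $2e^{-\zeta Q}$,

$$|n(t)-\bar n(t)|\le\zeta\bar n(t)+Q\quad\text{for all }t.\tag{3}$$

There are $O(P^8)$ classes, so (3) holds for all classes in both runs with probability at least $1-1/N$. Assume this event. Up to time $t_r\le P^2$ we have $\bar n\le\mu/P$. Hence $n=o(\mu)$ for seed, link and private classes.

**The runs follow cascades.** In either run, define $I_i=d_\ell w_\ell\omega^2\epsilon\bar n$ from the link at $i$, and define $m_j$ at nonleaves by averaging as above. At a seeded leaf, set $m_j=1+\omega^2\epsilon\bar n$ using its seed class. At a frozen leaf, set $m_j=1$. These functions are continuous and concave, because the rates $(\mu-n)u^\beta$ do not increase.

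Let $[0,t']\subseteq[0,t_r]$ be the largest initial interval on which

$$m_j\le2Q,\qquad m_i\le2\rho_\ell m_j,\qquad I_i\le2\rho_\ell m_i,\qquad\eta\bar n_{\rm probe}\le2/P\tag{4}$$

hold for all vertices, links and probes. We first estimate the scores on this interval.

Write a seed or link feature as $z+z'$, where $z$ is its component along the vector $e_j$ in the table. Then

$$(1-\zeta)zz^\top-\zeta^{-1}z'z'^\top\preceq(z+z')(z+z')^\top\preceq(1+\zeta)zz^\top+2\zeta^{-1}z'z'^\top.$$

By (3), the identity plus the sum of $zz^\top$ over purchases has $j$-th diagonal entry $(1+O(\zeta))m_j$. Indeed, the additive error is at most $Q^2\omega^2\epsilon=o(1)$.

Next, $z'z'^\top\preceq2\omega^2\epsilon e_ie_i^\top+2f_\sigma f_\sigma^\top$, with the first term absent for seeds. For the link at $i$, (4) gives $\omega^2\epsilon\bar n=I_i/(d_\ell w_\ell)\le2\zeta^2m_i$, and so $\omega^2\epsilon n\le5\zeta^2m_i$. After multiplication by $2/\zeta$, these terms contribute $O(\zeta)m_i$ along $e_i$ and $O(P^{18}/\zeta)=o(h)$ along $f_\pm$.

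Each purchased probe contributes between zero and $2\omega^2\eta e_je_j^\top+2f_+f_+^\top$, and $\omega^2\eta n=o(1)$ by (3)–(4). On the span of the $e_j$ and $f_\pm$, the precision $\widetilde M$ used for scoring therefore satisfies

$$e^{-O(\zeta)}\operatorname{diag}((m_j)_j,h,h)\preceq\widetilde M\preceq e^{O(\zeta)}\operatorname{diag}((m_j)_j,H,H)$$

for some finite $H$. Invert this comparison, using $1/h=o(\eta/m_j)$ and $w_\ell m_i/m_j\le2\zeta$. Up to factors $e^{\pm O(\zeta)}$,

$$u_{\rm link}=\omega^2\epsilon/m_i,\qquad u_{\rm seed}=\omega^2\epsilon/m_j,\qquad u_{\rm probe}=\omega^2\eta/m_j.\tag{5}$$

Substitution gives $\dot I_i=e^{\pm O(\beta\zeta)}\omega^{2+2\beta}g^{-\sigma_\ell}m_i^{-\beta}$, and the same formula for $\dot m_j$ at seeded leaves. For small $\zeta$, the gain is within $g^{1/2}$ of $g^{-\sigma_\ell}$ in the balanced run and of $g^{\sigma_\ell}$ in the raw run. Since $\sigma_L=-1$, the runs follow balanced and raw cascades, respectively, on $[0,t']$.

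Assumption 2 now improves the first three bounds in (4) by a factor two. For probes, $u^\beta\le u=O(c^2\eta)$ gives $\eta\bar n=O(c^2/(\zeta P^2))\le1/P$. Continuity forces $t'=t_r$.

**Risks and costs.** The total number of probes times $\eta$ is $(1+o(1))m_bP^{23}/\zeta$. All other candidates contribute at most $2P^{23}$ to $NR$. By (5), balanced risk at $t_b$ is at most $\tau:=e^{C_1\zeta}P^{23}/(\zeta N)$ for an absolute $C_1$. By (1) and (5), each probe has true variance at least $e^{-O(\zeta)}\eta/(c^2m_r)$ in the raw run at $t_r$. Raw risk then still exceeds the target on the left of (2).

By that time raw has purchased at least $ht_r/2$ private labels. By time $t_b$, balanced has paid for $O(ht_b)$ history, seed, link and private labels. Concavity gives $m_j(t)\ge\max\{1,m_bt/t_b\}$ at its roots for $t\le t_b$. Its probe classes thus have

$$\sum\bar n(t_b)\le O(hm_b/\zeta)\int_0^{t_b}\frac{dt}{\max\{1,m_bt/t_b\}}=O(ht_b\log Q/\zeta).$$

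Applying (3) proves (2). ∎

### A.2 Proof of Theorem 1: a deficit that persists

For $\beta>2$, the claim follows from Theorem 2 after halving $\alpha$. Let $1\le\beta\le2$, take $L=2$ with frozen leaves, and let $t_r\to\infty$. Every $m_j$ and $I_i$ is at most $\rho_1=\rho_2:=1+g^{3/2}t_r$. Assumptions 1 and 2 hold with $Q$ a constant multiple of $t_r^4$, so eventually $N\le t_r^{353}$.

Put $G(x)=\int_0^x(1+s)^{-\beta}ds$. On level one, a balanced cascade has $m_i\le1+g^{-1/2}t$ and a raw cascade has $m_i\ge1+g^{1/2}t$. Integrating once more, we may take

$$m_b=1+g\,G(g^{-1/2}t_b),\qquad m_r=1+g^{-1}G(g^{1/2}t_r).$$

If $1<\beta\le2$, then $G(\infty)=1/(\beta-1)\ge1$, and

$$\frac{1+gG(\infty)}{1+G(\infty)/g}\ge g>c^2.$$

Fix $t_b$ large and $\zeta$ small so that $e^{-C\zeta}m_b\ge c^2m_r$ for every $t_r$. By (2), the cost ratio at $\tau$ is $\Omega(t_r/\log t_r)$.

If $\beta=1$, then $g=c^2$ and $G(x)=\log(1+x)$. Choosing $t_b=t_r^{1/c}$ gives $m_b/(c^2m_r)\to c>1$. For small $\zeta$, the cost ratio at $\tau$ is $\Omega(t_r^{1-1/c}/\log t_r)$. In both cases, $N\le t_r^{353}$ gives the claim. ∎

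### A.3 Proof of Theorem 2: amplification across levels

Use seeded leaves, fix an admissible $\zeta$, and let $L\to\infty$. Put

$$s=(1+(1+\beta)t)^{1/(1+\beta)},\qquad Z_0=0,\qquad Z_\ell=1+\beta Z_{\ell-1}.$$

The new time variable starts at one, and $dI_i/ds=\gamma_i(s/m_i)^\beta$.

**Bounds for both runs.** At a leaf, $m_j^{1+\beta}=1+(1+\beta)\int_0^t\gamma_j^0$. Hence $(m_j/s)^\beta\in[g^{-3/2},g^{3/2}]$, with $m_j\ge s$ if level zero is fast and $m_j\le s$ otherwise. Induction shows that $dI_i/ds$, for links entering level $\ell$, lies in $[1,g^{3Z_\ell}]$ if that level is fast and in $[g^{-3Z_\ell},1]$ if it is slow. The case $\ell=1$ uses the leaf bound, and later cases use $3/2+3\beta Z_{\ell-1}\le3Z_\ell$. Thus, on levels $\ell\ge1$,

$$s\le m_j\le g^{3Z_\ell}s\ \ \text{(fast)},\qquad g^{-3Z_\ell}s\le m_j\le s\ \ \text{(slow)}.\tag{6}$$

The ratio conditions in Assumption 2 hold with $\rho_\ell=g^{6Z_\ell}$.

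**Growth of the error.** Set $s_0=1$ and $s_\ell=s_{\ell-1}g^{Z_\ell/4}/(1-g^{-1/4})$. We claim that for $s\ge s_\ell$, level $\ell$ has $m_j\ge g^{Z_\ell/4}s$ if fast and $m_j\le g^{-Z_\ell/4}s$ if slow. This holds at level zero. For the inductive step, integrate from $s_{\ell-1}$ and use $1/2+\beta Z_{\ell-1}/4=(Z_\ell+1)/4$ together with (6):

$$m_j\ge g^{(Z_\ell+1)/4}(s-s_{\ell-1})\ \ \text{(fast)},\qquad m_j\le s_{\ell-1}+g^{-(Z_\ell+1)/4}s\ \ \text{(slow)}.$$

Both imply the claim once $s\ge s_\ell$.

**Parameters.** Set $m_b=g^{-Z_L/8}s_L$ and $m_r=g^{-Z_L/4}s_L$. Define the two times by $s(t_b)=m_b$ and $s(t_r)=s_L$. Assumption 3 follows from (6) and the claim. For large $L$, we have $t_b\ge1$ and

$$m_b/m_r=g^{Z_L/8},\qquad t_r/t_b\ge g^{(1+\beta)Z_L/8}.$$

The remaining assumptions hold with $Q=2g^{3Z_L}s_L\prod_\ell d_\ell$. Since $Z_\ell\ge\ell$, eventually $\log Q\le16\log g\sum_\ell Z_\ell$. Lemma 1 therefore gives $T_{\rm raw}(\Gamma_L^{1/\beta}\tau)\ge\Gamma_LT_{\rm bal}(\tau)$ for large $L$, where

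$$\log\Gamma_L=\frac{\beta Z_L\log g}{12},\qquad\log N\le704\,\beta\log g\sum_{\ell\le L}Z_\ell.$$

If $\beta=1$, then $Z_L=L$ and $\sum_\ell Z_\ell\le L^2$. If $\beta>1$, then $\sum_\ell Z_\ell\le\beta Z_L/(\beta-1)$. In each case $\Gamma_L$ is at least the stated $\Gamma$. ∎

### A.4 Comparing two runs

Now let $\beta>0$ and let the task be arbitrary. Use the clocks of Section 2.2, with $r_i$ and $\Lambda_i$ defined also after $i$ is purchased. Put

$$p_i=\min\{1,\Lambda_i\},\qquad\bar M=M_0+\sum_ip_ix_ix_i^\top,\qquad\bar v_i=x_i^\top\bar M^{-1}x_i,\qquad\lambda=4\log N.$$

Each $p_i$ is concave, nondecreasing and zero at time zero. Primes denote the other run.

**Lemma 2 (smoothing).** With probability at least $1-1/N$, in both runs and at all times, $M_{S_t}$ and $\bar M(t)$ are within a factor $3\lambda$ in the semidefinite order. The same holds for $1+|S_t|$ and $1+\sum_ip_i(t)$.

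*Proof.* We use the trace-exponential method (Ahlswede & Winter, 2002; Tropp, 2011). On the span of the pool, let

$$X=\sum_{i\in S_t}x_ix_i^\top,\qquad A=\sum_i\min\{\Lambda_i,E_i\}x_ix_i^\top.$$

For symmetric $Y$ and unit $x$, the Golden–Thompson inequality gives $\operatorname{tr}e^{Y\pm xx^\top}\le\operatorname{tr}e^Y+(e^{\pm1}-1)x^\top e^Yx$. An unpurchased $i$ adds $x_ix_i^\top$ to $X$ at rate $r_i$ and contributes $r_ix_ix_i^\top$ to $\dot A$. Since $e-1\le2$ and $1-e^{-1}\ge1/2$, both $\operatorname{tr}e^{X-2A}$ and $\operatorname{tr}e^{A/2-X}$ are supermartingales. They start at values at most $N$. Outside probability $2Ne^{-\lambda}$, at all times,

$$X\preceq2A+\lambda I,\qquad A\preceq2X+2\lambda I.$$

Outside probability $Ne^{-\lambda}$, all $E_i\le\lambda$, and then $A/\lambda\preceq\sum_ip_ix_ix_i^\top\preceq A+X$. Together with $M_0\succeq I$, these inequalities prove the matrix claim. Replacing every $x_i$ and $M_0$ by the scalar one proves the counting claim. The total failure probability is at most $(5N+4)N^{-4}\le1/N$. ∎

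Assume this event from now on. By (1), both runs satisfy

$$K^{-1}\bar v_i^\beta\le r_i\le K\bar v_i^\beta,\qquad K=(3\lambda\kappa)^\beta.\tag{7}$$

For $\rho>1$, let $\nu(\rho)$ be the largest number of eigenvalues at least $\rho$ of $\bar M(t)^{-1}\bar M'(t)$, over all times and both orders of the runs. The difference of these two precisions has rank at most $N$, so $\nu(\rho)\le N$. Put $J=1+\log N+\beta\log(3N)$.

**Lemma 3 (earlier disagreement).** If $\rho\ge2$ and $\rho_+:=\frac12(\rho/(2K^2))^{1/\beta}>1$, then

$$\nu(\rho_+)\ge\frac{\rho\rho_+}{2J}\,\nu(\rho).$$

*Proof.* Choose a time $t$ and an order attaining $d=\nu(\rho)$. Work in coordinates where $\bar M'(t)=I$. Let $\Pi$ project onto the $d$ eigenvectors of $\bar M(t)$ with eigenvalues at most $1/\rho$. Then

$$d=\operatorname{tr}(\Pi M_0)+\sum_i\int_0^t\dot p_i'(s)\|\Pi x_i\|^2ds.\tag{8}$$

Call $(i,s)$ *exceptional* if $r_i'(s)>(\rho/2)r_i(s)$. The integral of $\dot p_i'$ over other times is at most $\min\{1,\rho\Lambda_i(t)/2\}\le\rho p_i(t)/2$. These times and the prior contribute at most $(\rho/2)\operatorname{tr}(\Pi\bar M(t))\le d/2$ to (8). Exceptional pairs therefore contribute at least $d/2$.

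For an exceptional pair, (7) gives $\bar v_i'(s)\ge2\rho_+\bar v_i(s)$. Hence

$$\|\Pi x_i\|^2\le\frac{\bar v_i(t)}\rho\le\frac{\bar v_i(s)}\rho\le\frac{\bar v_i'(s)}{2\rho\rho_+}.$$

Return to the original coordinates and put $z_i(s)=\bar M'(s)^{-1/2}x_i$. Let $\Pi_s$ project onto the eigenvectors of $\bar M'(s)^{-1/2}\bar M(s)\bar M'(s)^{-1/2}$ with eigenvalues at least $\rho_+$. Its rank is at most $\nu(\rho_+)$. For an exceptional pair,

$$\|(I-\Pi_s)z_i\|^2\le\rho_+\bar v_i(s)\le\bar v_i'(s)/2.$$

Since $\|z_i\|^2=\bar v_i'(s)$, this gives $\bar v_i'(s)\le2\|\Pi_sz_i\|^2$. Combining these bounds,

$$\frac d2\le\frac1{\rho\rho_+}\int_0^t\operatorname{tr}(\Pi_sF_s)\,ds\le\frac{\nu(\rho_+)}{\rho\rho_+}\int_0^\infty\|F_s\|\,ds,\qquad F_s=\sum_i\dot p_i'(s)z_iz_i^\top.$$

Concavity gives $s\dot p_i'\le p_i'$, so $\|F_s\|\le1/s$. By (1), also $\|F_s\|\le N$, and $F_s=0$ for $s>(3N)^\beta$. The last integral is thus at most $J$. ∎

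### A.5 Proofs of Theorems 3 and 4

Let $\rho_*$ be the largest eigenvalue of $\bar M(t)^{-1}\bar M'(t)$ over all times and both orders. It is attained, because the precisions are continuous and eventually constant. Moreover $1\le\rho_*\le N+1$. By (7), the rates $r_i$ and $r_i'$ are always within a factor

$$W=K^2\rho_*^\beta.$$

The same is then true of $\Lambda_i,\Lambda_i'$ and of $p_i,p_i'$.

**Theorem 3.** Let $\beta<1$. If $\rho_*\ge2$, form $\rho_+$ from $\rho=\rho_*$. Either $\rho_+\le1$, or Lemma 3 gives $\nu(\rho_+)>0$. In both cases $\rho_+\le\rho_*$. Rearranging gives $\rho_*\le(4K^2)^{1/(1-\beta)}$, which also holds if $\rho_*<2$.

For $b\ge1$, concavity gives $\bar M(bs)\preceq b\bar M(s)$. By (7), $r_i(bs)\ge K^{-2}b^{-\beta}r_i(s)$, and therefore

$$\Lambda_i(bt)\ge K^{-2}b^{1-\beta}\Lambda_i(t).$$

Take $b=(K^2W)^{1/(1-\beta)}$. Then $\Lambda_i'(bt)\ge\Lambda_i(t)$ for all $i$ and $t$. The thresholds $E_i$ are shared, so $S_t\subseteq S'_{bt}$. Since $p_i'(bt)\le bWp_i(t)$, Lemma 2 gives

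$$1+|S'_{bt}|\le9\lambda^2bW(1+|S_t|).$$

Choose $t$ with $|S_t|=k\ge1$. The containment claim holds with the factor $18\lambda^2bW\le(\kappa\log N)^{C/(1-\beta)^2}$. Risk does not increase when labels are added, and both runs pay the same history, so the cost bounds follow. ∎

**Theorem 4.** The factor $N$ always suffices, since a run can buy the entire pool. We may therefore assume $1\le\beta\le2$ and $\kappa\log N\le N$. Put

$$a=\log2+\beta^{-1}\log(2K^2)=O(\log(\kappa\log N)),\qquad y_0=\log\rho_*,\qquad y_{k+1}=y_k/\beta-a.$$

This recursion is the map $\rho\mapsto\rho_+$ on a logarithmic scale. If $y_0<2\log(2J)$, then $y_0=O(a)$. Otherwise, set $\Delta=(\beta-1)y_0+a$ and $m=\lfloor y_0/(2\Delta)\rfloor$. Each step from $y_k\in[0,y_0]$ decreases it by at most $\Delta$. Hence $y_k\ge y_0/2\ge\log(2J)$ for $k\le m$.

By Lemma 3, each of the first $m$ steps multiplies $\nu$ by at least $e^{y_0/2}$. Since $\nu(\rho_*)\ge1$ and $\nu\le N$, we have $my_0/2\le\log N$. Also $y_0\le2\log N$, so

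$$\frac{y_0^2}{4\Delta}\le\frac{(m+1)y_0}2\le2\log N.$$

Solving this quadratic inequality gives $y_0\le8(\beta-1)\log N+\sqrt{8a\log N}$. In either case, $18\lambda^2W\le\Gamma$ for a suitable absolute $C$.

Suppose one run first reaches $\tau$ at time $t$, after $k\ge1$ purchases. Lemma 2 shows that the other has

$$|S_t'|\le18\lambda^2Wk\le\Gamma k,\qquad R(S_t')\le9\lambda^2\rho_*R(S_t)\le\Gamma\tau.$$

If $k=0$, the common history already attains the target in both runs. ∎
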